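# Online Minimization of Age of Information with Costly Channel Probing: When Can Learning Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a source that sends updates over an ON/OFF wireless channel. It pays for staleness, measured by the Age of Information, pays $c$ per transmission, and pays $p$ each time it probes the channel. Since it sees the channel only where it pays to look, a good channel model might be expected to save a great deal. We show that the size of this saving depends on reversibility. Our algorithm probes with probability proportional to the current age and uses no channel model. On every stationary reversible hidden Markov channel, its cost is within a universal constant factor of the best policy that knows the model. The constant does not depend on the costs, the horizon, the number of states, or the mixing time. The proof rests on a new maximal inequality for reversible chains. On arbitrary channels, the same algorithm has the optimal competitive ratio $\Theta(1+\sqrt p/(c+p)^{1/4})$, and on non-reversible channels a model can be worth this entire factor. Finally, we give a learning-augmented version that nearly matches the cost of any prediction while keeping both guarantees.

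## 1 Introduction

Sensors in real-time monitoring systems must keep a remote controller informed while running on small batteries. Their links are unreliable, so energy is spent in two ways: on sending an update, and on finding a moment at which it can be sent.

Liu, Zhang, Li, Sun, Hou, and Ji [1] studied the first expense. They minimized the sum of transmission costs and the *Age of Information* (AoI) [2] over an adversarial ON/OFF channel, and gave a 3-competitive algorithm together with a learning-augmented version. Their device observes the channel in every slot for free. They list this first among the limitations of their model, and suggest that Markov decision processes or machine learning (ML) could save much of the probing energy.

We ask how large that saving can be. With free probing, the answer follows from [1]: even perfect foresight gains at most a factor of three. With costly probing, foresight gains an unbounded factor, so the offline optimum no longer tells us what learning can achieve. The relevant benchmark is the best policy that knows the law of the channel but pays for its observations. Finding that policy is a partially observable Markov decision process (POMDP), whose hidden state may include fading, interference, and position. We compare with this benchmark without solving the POMDP.

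We make four contributions.

*First*, we prove that one model-free rule is within a universal constant factor of the optimal POMDP policy on **every** reversible hidden Markov channel, at every horizon (Theorem 1). The proof also gives a formula for the optimal cost, up to constant factors.

*Second*, we prove a maximal inequality for reversible chains (Lemma 5). It limits how well an observer who knows the present state can aim $k$ future probes at a rare event.

*Third*, we show that the same rule has the order-optimal competitive ratio (CR) on adversarial channels. Without reversibility, every model-free algorithm can lose this entire factor to a policy that knows the model (Theorem 2).

*Finally*, we add untrusted predictions to the rule. The resulting algorithm is nearly 1-consistent and remains robust against both benchmarks (Theorem 3).

Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 present the algorithms. Sections 6 and 7 give limitations and conclusions. The main proof is in Section 8, and the remaining proofs are in the appendices.

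## 2 Related Work

***Stationary AoI.*** The closest stochastic work is that of Yao, Bedewy, and Shroff [3]. They study the AoI–energy tradeoff on a known, positively correlated two-state channel, and establish a threshold structure for the resulting POMDP. Wang et al. [4] obtain threshold and indexability results for scheduling over partially observed Markov channels. Abd-Elmagid et al. [5] learn unknown channel statistics online. Guha, Munagala, and Shi [6] give constant-factor approximations for classes of restless bandits with known dynamics. Our guarantee allows any hidden state space and needs neither known dynamics nor a learning period. We know of no earlier guarantee of this kind.

***Non-stationary AoI.*** Tseng and Hsu [7] and Liu et al. [1] treat adversarial ON/OFF channels. Hsu and Tseng [8] also allow adversarial update costs and aging. In all three works, the device knows whether an update is currently possible. Banerjee, Bhattacharjee, and Sinha [9] schedule several users without channel state information, with an objective that has no probing cost. Our rule follows the classical principle of balancing service cost against waiting cost, as in TCP acknowledgment [10].

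***Learning-augmented Online Algorithms.*** We use the notions of consistency and robustness from [11], with a predicted schedule as advice, as in [1], [12]. In those works the input is observed for free. Here, checking a prediction has a price.

***Reversible Markov Chains.*** The maximal inequalities of Stein [13] and Starr [14] hold in $L^r$ for $r>1$ and are standard tools in the study of mixing [15]. Their weak $L^1$ analogue is false [16]. Combined with a union bound, they give Lemma 5 with an extra factor of order $\log k$. We remove this factor by chaining, in the sense of Dudley [17].

Lemma 4 is a discrete-time counterpart of the sharp analyticity estimate for symmetric Markov semigroups [18]. Its proof pairs forward and backward martingales, an idea associated with Lyons and Zheng [19]. The intuition that precise timing costs entropy comes from thermodynamic uncertainty relations [20]. Our proofs do not invoke these results.

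## 3 System Model and Problem Formulation

***System Model.*** Slots are indexed by $t=1,\dots,T$, and $s(t)=1$ means that the channel is ON. In each slot the device may probe at cost $p>0$, which reveals $s(t)$. If the probe finds the channel ON, the device may transmit in that slot at cost $c\ge0$. The age starts at $a(0)=0$. It equals $0$ in a slot with a transmission, and otherwise $a(t)=a(t-1)+1$. An algorithm $\pi$ pays
$$C(\mathbf s,\pi)=p\cdot\#\text{probes}+c\cdot\#\text{transmissions}+\sum_{t=1}^T a(t).$$

Letting $p\to0$ recovers [1]. Taking $c=0$ describes blind transmission attempts with acknowledgments. We assume $c+p\ge1$ and write
$$\ell=\lceil\sqrt{c+p}\,\rceil,\qquad \rho=1+\sqrt{p/\ell}.$$

A *hidden Markov channel* is driven by a stationary Markov chain $(X_t)_{t\ge0}$ on a standard Borel space. Given the chain, the $s(t)$ are independent, and the ON probability at time $t$ is a fixed function of $X_t$. The channel is *reversible* if $(X_0,X_1)$ and $(X_1,X_0)$ have the same law. Examples include:

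- i.i.d. channels and all stationary Gilbert–Elliott channels;
- birth–death models of fading [21];
- first-order Gauss–Markov fading with a real correlation coefficient;
- a device that moves by a random walk on an undirected graph.

The class is closed under mixtures. It also contains every channel whose ON probability is a function of several independent reversible chains.

***Problem Formulation.*** An *online algorithm* knows only $c$, $p$, and the outcomes of its probes. It may randomize, and the channel does not depend on its coins. We use two benchmarks.

The first is the offline optimum $OPT(\mathbf s)$, which knows $\mathbf s$ and pays $c+p$ per update. An algorithm has CR at most $r$ if $\mathbb E\,C(\mathbf s,\pi)\le r\cdot OPT(\mathbf s)$ for all $\mathbf s$.

The second applies to hidden Markov channels. Call time $0$, and every slot in which a probe finds the channel ON, a *contact*. An *informed policy* knows the channel model and $T$. At every contact it is also shown the whole history of $(X_t,s(t))$ up to that time. A failed probe tells it only that the channel is OFF.

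Let $INF$ be the infimum of the expected cost over informed policies. This is a lower bound on the optimal POMDP cost. It is also a lower bound on the cost of any pretrained predictor whose run-time input is the probe history.

## 4 Robust Online Algorithm

### 4.1 Problem Reformulation

We express both benchmarks through one statistic of the channel sequence. A window of $n$ consecutive slots is *sparse* if it contains fewer than $p/n$ ON slots. Define
$$\tau(t)=\min\bigl(\{t\}\cup\{n:\ \ell\le n<t,\ (t-n,t]\text{ is not sparse}\}\bigr),\qquad \Lambda(\mathbf s)=\sum_{t=1}^T\tau(t).$$
Let $\Gamma=\sum_{t=1}^T\min\{t,\ell\}$. We call the numbers $1,2,4,\dots$ *dyadic*.

**Observation 1.** Every schedule of cost $C$ satisfies $T\le\Gamma\le4C$. If $T\ge\ell$, then $T\ell\le2\Gamma$.

Indeed, $a(t)<\min\{t,\ell\}$ requires a transmission in $(t-\ell,t]$. Hence $\Gamma\le\sum_ta(t)+\ell^2\cdot\#\text{transmissions}$, and $\ell^2\le4(c+p)$. The last claim follows from $\min\{t,\ell\}\ge t\ell/T$.

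**Observation 2.** For every $\mathbf s$,
$$\Lambda(\mathbf s)\le2\Gamma+\sum_{n\text{ dyadic}}n\cdot\#\{t:\ n<t\le T,\ (t-n,t]\text{ is sparse}\}.$$

To see this, note that $\tau(t)$ is at most $2\min\{t,\ell\}$ plus the sum of the dyadic $n\in[\ell,\tau(t))$. For each such $n$, the window $(t-n,t]$ is sparse.

### 4.2 Online Algorithm Design and Analysis

> **Algorithm 1: Age-Proportional Probing (APP)**
>
> In slot $t$, if $a(t-1)\ge\ell$, probe with probability $\min\{1,a(t-1)/p\}$. Transmit whenever a probe finds the channel ON.

**Lemma 1.** For every $\mathbf s$, $\ \mathbb E\,C(\mathbf s,\mathrm{APP})\le12\Lambda(\mathbf s)$.

The proof is in Appendix A. Our main result says that, on a reversible channel, no informed policy improves on this bound by more than a constant factor.

**Theorem 1.** There is a universal constant $K_0$ such that, for all $c,p,T$ and every reversible hidden Markov channel,
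$$\frac{\mathbb E\Lambda(\mathbf s)}{K_0}\le INF\le\mathbb E\,C(\mathbf s,\mathrm{APP})\le12\,\mathbb E\Lambda(\mathbf s).$$

The proof is in Section 8, and its idea is as follows. To beat $\Lambda$, a policy must make frequent contacts inside sparse windows with few probes. Between contacts it sees only failures, so its next probes are fixed in advance. It therefore needs to aim a few probes at rare ON slots well ahead of time. Reversibility lets us shift such a plan slightly at almost no loss. Repeated shifts turn the plan into uniform probing, which rarely succeeds in a sparse window.

**Remark 1.** The probing rate has to adapt. Let $c=0$ and $p\ge1/\delta$. Suppose the channel is always ON with probability $1-\sqrt\delta$, and is otherwise i.i.d. with ON probability $\delta$. An informed policy has long-run cost at most $4\sqrt p$ per slot. Attempting an update with a fixed probability $x$ costs at least $px+\delta^{-1/2}/x-1\ge2\sqrt p\,\delta^{-1/4}-1$. Thus even the best fixed rate loses an unbounded factor.

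**Theorem 2.** For all $c$ and $p$:

1. Every $\mathbf s$ satisfies $\Lambda(\mathbf s)\le52\rho\cdot OPT(\mathbf s)$. Hence APP has CR $O(\rho)$.
2. For every randomized online algorithm $\pi$, there are a horizon and a finite hidden Markov channel on which $\mathbb E\,C(\mathbf s,\pi)\ge(\rho/4)\,INF$. Hence every online algorithm has CR at least $\rho/4$.

The proof is in Appendix B. The lower bound uses a device that travels in one direction around a loop with a fixed coverage pattern.

**Remark 2.** A constant CR is possible exactly when $p=O(1+\sqrt c)$. Probing in every slot has CR $\Omega(\rho^2)$, since on an always-ON channel it pays at least $pT$ while $OPT\le2\ell T$.

## 5 Learning-augmented Online Algorithm

### 5.1 Machine Learning Predictions

A prediction is a set $\mathcal P$ of slots, which may be revealed one slot at a time. Let $C(\mathbf s,\mathcal P)$ be the cost of probing exactly in $\mathcal P$ and transmitting after each successful probe. A parameter $\lambda\in(0,1]$ sets the level of trust, with small values favoring the prediction.

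### 5.2 Learning-augmented Online Algorithm Design

A prediction can probe too often or too rarely. We cap the energy spent on it between transmissions, and run a slower copy of APP alongside it.

> **Algorithm 2: Learning-augmented APP (LAPP)**
>
> In slot $t$, let $x=a(t-1)+1$. Let $k$ be the number of advised probes made since the last transmission.
>
> 1. If $t\in\mathcal P$ and $(k+1)p+c\le x^2/\lambda^2$, make an *advised probe*.
> 2. Otherwise, if $a(t-1)\ge\ell/\lambda$, make an *own probe* with probability $\min\{1,\lambda a(t-1)/p\}$.
> 3. Transmit whenever a probe finds the channel ON.

APP is the case $\lambda=1$, $\mathcal P=\emptyset$.

### 5.3 Learning-augmented Online Algorithm Analysis

**Theorem 3.** For all $\mathbf s$, $\mathcal P$, and $\lambda\in(0,1]$,
$$\mathbb E\,C(\mathbf s,\mathrm{LAPP})\le\min\bigl\{(1+11\lambda)\,C(\mathbf s,\mathcal P),\ O(\rho/\lambda^3)\,OPT(\mathbf s)\bigr\}.$$
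On every reversible hidden Markov channel, its expected cost is also $O(\lambda^{-3})\,INF$, whatever the prediction.

This follows from Theorems 1 and 2 and the next two lemmas, which are proved in Appendices C and D.

**Lemma 2 (Robustness).** $\mathbb E\,C(\mathbf s,\mathrm{LAPP})\le19\lambda^{-3}\Lambda(\mathbf s)$.

**Lemma 3 (Consistency).** $\mathbb E\,C(\mathbf s,\mathrm{LAPP})\le(1+11\lambda)\,C(\mathbf s,\mathcal P)$.

**Remark 3.** In [1, Theorem 2], the consistency factor is below two only for $\lambda\le1/c$, where the robustness factor exceeds $3c$. When $p=O(1+\sqrt c)$, Theorem 3 gives any fixed consistency above one with robustness independent of $c$.

## 6 Limitations

***System Model.*** Theorem 1 assumes a stationary reversible channel, one source, and linear staleness. It does not cover predictors with outside information, such as a position sensor, or failed probes that report signal strength. The proof uses the fact that all failures look alike.

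***Algorithm Design.*** The value of $K_0$ given by our proof is extremely large. The theorem settles how the value of a model scales, but it does not exclude constant-factor savings that matter in practice. We do not claim that the factor $\lambda^{-3}$ is optimal, and we report no experiments.

## 7 Conclusion

When probes are costly, knowing the channel model is worth at most a constant factor on reversible channels. On general channels it can be worth $\Theta(\rho)$, the same order as knowing the future. One age-proportional rule attains both bounds and can be combined with untrusted predictions. Finding the best constant in Theorem 1, and extending it to sources that share a channel, remain open.

## 8 Proof of Theorem 1

We first bound the effect of a time shift (Lemma 4). We then derive the maximal inequality (Lemma 5), and finally apply it to an informed policy.

The pair $(X_t,s(t))$ is itself a stationary reversible Markov chain, so we may assume that $s(t)$ is a function of $X_t$. Let $P$ be the transition operator and $\mu$ the stationary law. Write $\mu(f)=\int f\,d\mu$, $\langle f,g\rangle=\mu(fg)$, and $D=I-P^2$. By reversibility, $P$ is self-adjoint.

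### 8.1 Shifting Time

**Lemma 4.** Let $0\le G\le1$ and $q\ge1$, and let $B$ be a set of states with $\mu(B)\ge e^{-q}\mu(G)$. For every integer $t\ge1$,
$$|\langle\mathbf 1_B,P^tDG\rangle|\le100\,\mu(B)\left(\frac{\sqrt q}{t}+\Bigl(\frac qt\Bigr)^{3/2}\right).$$

*Proof.* Put $\theta=\mu(B)$ and $\delta=e^{-2q}$, so that $\delta\mu(G)\le\theta/q$. We begin with an arbitrary function $0\le f\le1$. Set $f_u=P^uf+\delta$ and $G_v=P^vG$. For $0\le u\le t$ and $v=t-u$, define
$$\alpha_u=f_u(X_0),\qquad\alpha'_u=f_{u+1}(X_1),\qquad Z_u=G_v(X_0)-G_{v+1}(X_1).$$
Reversibility gives $\mathbb E[\alpha_u\mid X_1]=\alpha'_u$ and $\mathbb E[Z_u\mid X_1]=0$. Also $\mathbb E[Z_u\mid X_0]=DG_v(X_0)$ and $\mu(DG_v)=0$. Therefore, for every $u$,
$$\mathbb E[(\alpha_u-\alpha'_u)Z_u]=\langle f_u,DG_v\rangle=\langle f,P^tDG\rangle.\tag{1}$$

*Step 1: Entropy.* Let $\xi_u=\mathbb E(\sqrt{\alpha_u}-\sqrt{\alpha'_u})^2$ and $\Phi_u=\mu(f_u\ln(f_u/\delta))\ge0$. The inequality $(\sqrt x-\sqrt y)^2\le x\ln(x/y)-x+y$, together with $\mathbb E[\alpha_u\mid X_1]=\alpha_u'$, gives $\xi_u\le\Phi_u-\Phi_{u+1}$. Hence
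$$\sum_u\xi_u\le\Phi_0\le\mu(f)\bigl(\ln(1+1/\delta)+1\bigr)\le4q\,\mu(f).\tag{2}$$

*Step 2: Variance.* For $-1\le u\le t+1$, let $J_u=\langle f_{u+1},G_{t-u+1}^2\rangle$. Jensen's inequality shows that
$$0\le J_{-1}\le\dots\le J_{t+1}\le\mu(f)+\delta\mu(G).$$
Conditioning on $X_1$ and on $X_0$, respectively, gives
$$\mathbb E[\alpha'_uZ_u^2]=J_{u+1}-J_u,\qquad\mathbb E[\alpha_uZ_u^2]=J_u-J_{u-1}+\langle f_u,(DG_v)^2\rangle.\tag{3}$$

*Step 3: A preliminary bound.* Write $\alpha-\alpha'=(\sqrt\alpha-\sqrt{\alpha'})^2+2\sqrt{\alpha'}(\sqrt\alpha-\sqrt{\alpha'})$ and sum (1) over $u$. Since $|Z_u|\le1$, Cauchy–Schwarz, (2), and (3) give
$$(t+1)|\langle f,P^tDG\rangle|\le\sum_u\xi_u+2\Bigl(J_{t+1}\sum_u\xi_u\Bigr)^{1/2}\le8q\bigl(\mu(f)+\theta/q\bigr).\tag{4}$$
This holds for every $t$ and every $0\le f\le1$.

*Step 4: Improving the bound.* Fix $u\le t/2$, so that $v\ge t/2$. Let $\varphi=(P^u\mathbf 1_B)\,DG_v$ and $U=\langle\varphi,DG_v\rangle$. Then $|\varphi|\le1$, and $\mu(|\varphi|)\le\sqrt{\theta U}$ by Cauchy–Schwarz. Applying (4) at time $v$ to the positive and negative parts of $\varphi$ yields
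$$U\le\frac{16q}{t}\sqrt{\theta U}+\frac{32\theta}{t},\qquad\text{and hence}\qquad U\le\frac{256q^2\theta}{t^2}+\frac{64\theta}{t}.$$
Moreover, $\mu((DG_v)^2)\le\mathbb EZ_u^2=\mu(G_v^2)-\mu(G_{v+1}^2)$. Thus $\delta\sum_v\mu((DG_v)^2)\le\theta$.

Now take $f=\mathbf 1_B$. There are between $t/2$ and $t$ indices $0\le u\le t/2$. By (3) and the last two bounds,
$$\sum_{u\le t/2}\mathbb E[(\alpha_u+\alpha'_u)Z_u^2]\le\theta\,(69+256q^2/t).$$
Sum (1) over these indices and use $|\alpha-\alpha'|\le|\sqrt\alpha-\sqrt{\alpha'}|\sqrt{2(\alpha+\alpha')}$. Cauchy–Schwarz and (2) give
$$\frac t2\,|\langle\mathbf 1_B,P^tDG\rangle|\le\theta\sqrt{8q\,(69+256q^2/t)},$$
which implies the lemma. ∎

### 8.2 A Maximal Inequality

**Lemma 5.** For each $\eta\in(0,1)$ there is a constant $A(\eta)$, depending only on $\eta$, with the following property. Let $b_t=b(X_t,X_{t+1},\dots)\in\{0,1\}$ have mean $\beta$. For dyadic $\gamma$ and an integer $k\ge0$, define
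$$M_{\gamma,k}(x)=\max_{S\subseteq[2\gamma,8\gamma),\ |S|\le k}\ \Pr\bigl(b_t=1\text{ for some }t\in S\mid X_0=x\bigr).$$
Then $\mu\{M_{\gamma,k}>\eta\}\le A(\eta)\,k\beta$.

*Proof.* Assume $k\ge1$. Let $w_0$ be a large dyadic number, chosen below in terms of $\eta$. If $\gamma<w_0^2$, then $\mu(M_{\gamma,k})\le8w_0^2\beta$, and Markov's inequality suffices. Assume now that $\gamma\ge w_0^2$.

*Step 1: Fractional plans.* Let $R=P^2$. A *plan* is a finitely supported function $\nu:\mathbb Z_{\ge0}\to[0,\infty)$, with mass $|\nu|=\sum_j\nu(j)$. Define
$$G_\nu(x)=\mathbb E\Bigl[\min\Bigl\{1,\sum_j\nu(j)(b_{2j}+b_{2j+1})\Bigr\}\Bigm|X_0=x\Bigr].$$
Then $\mu(G_\nu)\le2\beta|\nu|$, and $G_\nu$ is increasing and concave in $\nu$. Shifting $\nu$ to the right by $i$ replaces $G_\nu$ by $R^iG_\nu$.

*Step 2: Finite families of plans.* For dyadic $w\in[w_0,\gamma/w_0]$, let
$$z_w=\min\{w,\gamma/w\},\qquad L_w=\lceil z_w^{1/8}\rceil,\qquad n_w=4\gamma/w.$$
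Each value of $z_w$ occurs at most twice, so $\sum_w1/L_w\le25w_0^{-1/8}$. Choose $w_0$ so that this bound is at most $10^{-6}\eta$. Put $\kappa=w_0k$.

Divide $[0,4\gamma)$ into $n_w$ blocks of length $w$. Let $\mathcal F_w$ consist of the plans on $[0,4\gamma)$ that have mass at most $2\kappa$, are constant on each block, and have block masses that are multiples of $\kappa/(n_wL_w)$. Then
$$|\mathcal F_w|\le\binom{2n_wL_w+n_w}{n_w}\le e^{3n_wL_w}.$$

*Step 3: Shifts lose little at most states.* Put $W=wL_w$, $q_w=4n_wL_w$, and
$$e_w=100W\left(\frac{\sqrt{q_w}}\gamma+\Bigl(\frac{q_w}\gamma\Bigr)^{3/2}\right)\le6800L_w^{5/2}z_w^{-1/2}\le\frac{2\cdot10^5}{L_w}.$$
The last inequality uses $L_w\le2z_w^{1/8}$. In particular, $\sum_we_w\le\eta/2$. For $\nu\in\mathcal F_w$, let
$$B_{w,\nu}=\Bigl\{R^\gamma G_\nu>\frac1W\sum_{i=0}^{W-1}R^{\gamma+i}G_\nu+e_w\Bigr\}.$$
We claim that $\mu(B_{w,\nu})\le e^{-q_w}\mu(G_\nu)$. Otherwise, Lemma 4 applies to this set and to each term of
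$$R^\gamma G_\nu-R^{\gamma+i}G_\nu=\sum_{j=0}^{i-1}P^{2(\gamma+j)}DG_\nu.$$
Integrating the defining inequality over $B_{w,\nu}$ then gives a contradiction.

The union $B^*$ of all these sets therefore satisfies
$$\mu(B^*)\le4\beta\kappa\sum_we^{-n_wL_w}\le\beta\kappa.\tag{5}$$

*Step 4: Flattening a plan.* Fix an admissible set $S$. Take the indicator of the blocks of length $w_0$ that meet $\{\lfloor t/2\rfloor-\gamma:t\in S\}$. It has mass at most $\kappa$ and support in $[0,3\gamma)$. Round its block masses up to obtain $\nu_{w_0}\in\mathcal F_{w_0}$, adding mass at most $\kappa/L_{w_0}$. The success probability of $S$ from $x$ is at most $R^\gamma G_{\nu_{w_0}}(x)$.

Given $\nu_w$ with $w<\gamma/w_0$, assign to each block $J$ of length $2w$ the constant value
$$\frac1W\sum_{j:\ [j,j+W)\cap J\ne\emptyset}\nu_w(j).$$
Round the block masses up to multiples of $\kappa/(n_{2w}L_{2w})$, and call the result $\nu_{2w}$. Each $j$ contributes to at most $W/(2w)+2$ blocks, so
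$$|\nu_{2w}|\le(1+4/L_w)|\nu_w|+\kappa/L_{2w}.$$
The right end of the support moves by at most $W+2w\le3\gamma/L_w$, because $L_w^2\le\gamma/w$. By induction, the masses stay at most $\kappa(1+9\sum_w1/L_w)\le2\kappa$, and the supports stay in $[0,4\gamma)$. Thus $\nu_{2w}\in\mathcal F_{2w}$.

The plan $\nu_{2w}$ dominates the average of the shifts of $\nu_w$ by $0,\dots,W-1$. For $x\notin B^*$, monotonicity and concavity therefore give
$$R^\gamma G_{\nu_w}(x)\le R^\gamma G_{\nu_{2w}}(x)+e_w.$$

The last plan, with $w=\gamma/w_0$, is dominated by the plan $\nu^*$ that equals $2\kappa w_0/\gamma$ on $[0,4\gamma)$. This plan does not depend on $S$. Hence $M_{\gamma,k}\le R^\gamma G_{\nu^*}+\eta/2$ outside $B^*$. Since $\mu(G_{\nu^*})\le16\beta\kappa w_0$, Markov's inequality and (5) prove the lemma with $A(\eta)=33w_0^2/\eta$. ∎

### 8.3 The Cost of an Informed Policy

*Proof of Theorem 1.* APP is itself an informed policy. By Lemma 1, only the first inequality remains. Fix an informed policy and let $C$ be its random cost. Set $\eta=2^{-11}$ and choose $K\ge16$ with $64A(\eta)/K^2\le\eta$.

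*Step 1: Gaps and their rates.* The contacts divide $(0,T]$ into *gaps* $(u,v]$. Every gap ends with a contact, except possibly the last. A gap of length $g$ with $k$ probes costs at least $g(g-1)/2+pk$. Give each of its slots the *rate* $r(t)=\max\{g,pk/g\}$. By Observation 1,
$$\sum_tr(t)\le2C+T\le6C.\tag{6}$$

Let $h(t)$ be the time since the last contact at or before $t$. Let $\mathcal H_t$ be the $\sigma$-field generated by $X_0,\dots,X_t$ and the policy's entire random seed. The *planned probes* at time $t$ are the later slots that the policy would probe if all its further probes failed. They are $\mathcal H_t$-measurable, and the policy follows them up to and including its next contact.

*Step 2: Lucky gaps.* Let $\varepsilon_n$ be the probability that a given window of $n$ slots is sparse. Fix a dyadic $n\in[16,T]$ and put $m=n/16$. Choose $\lfloor T/n\rfloor\ge T/(2n)$ disjoint windows of length $n$ in $(0,T]$. The *middle* of a window $(z,z+n]$ is $(z+4m,z+12m]$.

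Call a gap *lucky* if it meets the middle of a chosen sparse window and has rate at most $n/K$. Let $Y_n$ be the total length of the lucky gaps. Counting the middle slots of sparse windows gives
$$\frac{T\varepsilon_n}4\le\mathbb E\,\#\{t:r(t)>n/K\}+\mathbb EY_n.\tag{7}$$

Define $b_t=1$ if $s(t)=1$ and $[t,t+2m)$ contains fewer than $p/n$ ON slots, and $b_t=0$ otherwise. Suppose $b_t=1$ for some $t\in[0,m)$. Considering the first such $t$ shows that $\sum_{0\le j<m}b_j<p/n$ and that $[m,2m)$ is sparse. Hence
$$\beta=\mathbb Eb_0\le\frac{p\,\varepsilon_m}{nm}=\frac{16p\,\varepsilon_m}{n^2}.\tag{8}$$

Consider a lucky gap $(u,v]$ of length $g$ with $k$ probes. Since $g\le n/K\le m$, the interval $(u-m,v+2m)$ lies inside its sparse window. In particular, $v<T$, so $v$ is a contact, and $b_v=1$.

The sparse window contains an ON slot, so $p/n>1$. From $1\le k\le ng/(Kp)$ we obtain $g>K$. There is therefore a dyadic $\gamma\le n/(4K)$ with $4\gamma\le g<8\gamma$, and
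$$k\le k_\gamma:=\lfloor8\gamma n/(Kp)\rfloor.$$
At each of the $\gamma$ slots $t\in[u+\gamma,u+2\gamma)$, the following hold:

- (a) $\gamma\le h(t)<2\gamma$.
- (b) $t\ge m$, and $(t-m,t]$ is sparse.
- (c) One of the first $k_\gamma$ planned probes is at a slot $t+j$ with $j\in[2\gamma,8\gamma)$ and $b_{t+j}=1$.

Thus $Y_n$ is at most eight times the number of pairs $(t,\gamma)$, with dyadic $\gamma\le n/(4K)$, that satisfy (a)–(c).

*Step 3: Lucky gaps are rare.* Conditions (a) and (b) are $\mathcal H_t$-measurable. By the Markov property, the conditional probability of (c) given $\mathcal H_t$ is at most
$$M_{\gamma,k_\gamma}(X_t)\le\eta+\mathbf 1\{M_{\gamma,k_\gamma}(X_t)>\eta\}.$$
For each $t$, condition (a) holds for at most one $\gamma$, and (b) has probability at most $\varepsilon_m$. Also $\sum_\gamma k_\gamma\le4n^2/(K^2p)$. Lemma 5 and (8) now give
$$\mathbb EY_n\le8T\Bigl(\eta\varepsilon_m+A(\eta)\beta\sum_\gamma k_\gamma\Bigr)\le8T\varepsilon_m\Bigl(\eta+\frac{64A(\eta)}{K^2}\Bigr)\le16\eta T\varepsilon_m.$$

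*Step 4: Summing over scales.* Substitute this in (7) and multiply by $4n$. Since $n=16m$ and $\eta=2^{-11}$,
$$Tn\varepsilon_n\le4n\,\mathbb E\,\#\{t:r(t)>n/K\}+\tfrac12Tm\varepsilon_m.$$
Let $V=\sum_{n\le T,\ n\text{ dyadic}}n\varepsilon_n$. The terms with $n<16$ total at most $15$. The dyadic numbers below $Kr(t)$ total at most $2Kr(t)$. Summing over $n$ and using (6), we get
$$TV\le15T+48K\,\mathbb EC+\tfrac12TV.$$
By Observations 1 and 2,
$$\mathbb E\Lambda\le2\Gamma+TV\le(128+96K)\,\mathbb EC.$$
This proves the theorem with $K_0=128+96K$. ∎

## Appendix A: Proof of Lemma 1

We analyze LAPP with arbitrary $\mathcal P$ and $\lambda$. Let $H=\sum_ta(t)$. Let $E_{\rm own}$ be the cost of own probes and of the transmissions that follow them. We show that
$$\mathbb EH\le3\Lambda(\mathbf s)/\lambda,\qquad\mathbb EE_{\rm own}\le3\lambda\,\mathbb EH.\tag{9}$$

If $\tau(t)=t$, then $a(t)\le\tau(t)$. Otherwise let $n=\tau(t)\ge\ell$, so that $(t-n,t]$ contains at least $p/n$ ON slots.

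For an integer $j\ge1$, the event $a(t)\ge n+jn/\lambda$ requires $a(t-n)\ge jn/\lambda$ and no transmission in this window. Starting from such an age, and until a transmission occurs, each ON slot is probed with conditional probability at least $\min\{1,jn/p\}$. The event therefore has probability at most $e^{-j}$. Thus
$$\mathbb Ea(t)\le n+\frac n\lambda\sum_{j\ge0}e^{-j}\le\frac{3\tau(t)}\lambda.$$

The expected cost of own probes in slot $t$ is at most $\lambda\,\mathbb Ea(t-1)$. Before each own transmission, staleness at least $\ell^2/(2\lambda^2)\ge c/(2\lambda^2)$ has accumulated since the previous transmission. These transmissions therefore cost at most $2\lambda^2H$ in total. This proves (9).

Taking $\lambda=1$ and $\mathcal P=\emptyset$ gives the lemma. ∎

## Appendix B: Proof of Theorem 2

*Part 1.* If $T<\ell$, then $\Lambda=\Gamma\le4\,OPT$. Assume $T\ge\ell$, and let $y_u$ be one plus the age of an optimal offline schedule in slot $u$.

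Put $x_n=n^2/(2(p+n))$. The transmissions cut a sparse window of length $n$ into at most $p/n+1$ runs, and $y_u$ increases by one per slot within each run. So at most $(p/n+1)x_n=n/2$ slots of the window have $y_u\le x_n$. Each slot belongs to at most $n$ windows of length $n$. The number of sparse windows of that length is therefore at most $2\,\#\{u:y_u>x_n\}$.

The inequality $y_u>x_n$ implies
$$n<2y_u+\sqrt{2py_u}\le2y_u+\sqrt{p/\ell}\,(\ell+y_u).$$
Observation 2 now gives
$$\Lambda\le2\Gamma+4\sum_u\Bigl(2y_u+\sqrt{p/\ell}\,(\ell+y_u)\Bigr).$$
By Observation 1, $\Gamma\le4\,OPT$, $\sum_uy_u\le5\,OPT$, and $T\ell\le8\,OPT$. Hence $\Lambda\le52\rho\cdot OPT$.

*Part 2.* The ratio to $INF$ is always at least one. We may therefore assume $\rho>4$, which implies $\ell\ge2$.

Choose a pattern $z\in\{0,1\}^{\mathbb Z_T}$ with independent entries of mean $1/\ell$. Each $z$ defines a hidden Markov channel: $X_0$ is uniform, $X_t=X_0+t\bmod T$, and $s(t)=z(X_t)$. Averaged over $z$, the states $s(1),\dots,s(T)$ are i.i.d.

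Suppose that $\pi$ makes $N$ transmissions. Each probe succeeds with conditional probability $1/\ell$, so the expected number of probes is at least $\ell\,\mathbb EN$. The staleness is at least $T^2/(2(N+1))-T/2$. By Jensen's inequality,
$$\mathbb E\,C(\mathbf s,\pi)\ge p\ell\,\mathbb EN+\frac{T^2}{2(\mathbb EN+1)}-\frac T2\ge T\bigl(\sqrt{2p\ell}-\tfrac12\bigr)-p\ell.$$

Now consider a policy that knows $z$ but sees only probe outcomes. It probes the first $m=\lceil\sqrt T\rceil$ slots and selects a starting position consistent with the outcomes. It then probes exactly the slots predicted to be ON. It transmits after every successful probe.

Consistency of a wrong starting position requires equality on at least $m/3$ disjoint pairs of entries of $z$. Each pair agrees with probability at most $1-1/\ell$. Averaged over $z$, the error probability is thus at most $T(1-1/\ell)^{m/3}=o(1/T)$, and the cost after an error is at most $T(c+p+T)$.

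Without an error, the policy pays at most $pm$ more than the schedule that probes and transmits exactly in the ON slots. That schedule has expected cost at most $T((c+p)/\ell+\ell)\le2\ell T$. The average of $INF$ over $z$ is therefore at most $2\ell T+o(T)$.

For large $T$, some $z$ thus gives a ratio of at least $\sqrt{p/(2\ell)}-1/2\ge\rho/4$. Since $INF\ge\mathbb E\,OPT(\mathbf s)$, the bound on the CR follows. ∎

## Appendix C: Proof of Lemma 2

The transmissions of LAPP divide $(0,T]$ into *update intervals*, each ending at a transmission or at $T$. In an interval of length $g$, the test in Step 1 of Algorithm 2 limits the cost of advised probes and their transmission to $g^2/\lambda^2$. The squared lengths sum to at most $2H+T$. By (9) and $T\le\Lambda$,
$$\mathbb E\,C(\mathbf s,\mathrm{LAPP})\le(1+3\lambda)\,\mathbb EH+\frac{2\,\mathbb EH+T}{\lambda^2}\le\frac{19\Lambda}{\lambda^3}.\qquad∎$$

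## Appendix D: Proof of Lemma 3

Write $C(\mathbf s,\mathcal P)=\hat E+\hat H$ for the energy and staleness costs of the prediction. Fix an update interval $I=(t_0,t_1]$ of LAPP, and use the subscript $I$ for costs incurred in it. Call $u\in I$ *missed* if $u\in\mathcal P$, $s(u)=1$, and LAPP does not transmit at $u$.

If no slot is missed, the age of LAPP is at most that of the prediction throughout $I$. Then $H_I\le\hat H_I$.

Otherwise, let $u$ be the last missed slot and put $x=u-t_0$. The test in Step 1 of Algorithm 2 failed at $u$, so
$$x^2<\lambda^2\bigl((k+1)p+c\bigr)\le\lambda^2\hat E_I.$$
The staleness of LAPP in $I$ before $u$ is at most $x^2/2$. Let $u,\dots,u+y$ be the remaining slots of $I$ in which LAPP does not transmit. In these slots the prediction has ages $0,\dots,y$, and the ages of LAPP are larger by $x$. Hence $\hat H_I\ge y^2/2$, and
$$H_I-\hat H_I\le\frac{x^2}2+x+xy\le\frac{2x^2}\lambda+\frac{\lambda y^2}2\le2\lambda(\hat E_I+\hat H_I).$$

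Summing over intervals gives $H\le\hat H+2\lambda\,C(\mathbf s,\mathcal P)$ on every run. Advised probes and their transmissions cost at most $\hat E$. By (9),
$$\mathbb E\,C(\mathbf s,\mathrm{LAPP})\le\hat E+(1+3\lambda)\bigl(\hat H+2\lambda\,C(\mathbf s,\mathcal P)\bigr)\le(1+11\lambda)\,C(\mathbf s,\mathcal P).\qquad∎$$
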